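# The Price of Log-Concavity in Robustness Certification of Smoothed Classifiers

Claude

*Autonomous unpublished manuscript*

## Abstract

Divergence-based verification can certify a classifier smoothed by any measure, yet the standard measures for continuous inputs (Gaussian, Laplacian, uniform, norm-based) are all log-concave. We determine what this restriction costs. We judge a smoothing measure by its distortion: how far its certified region must extend beyond the set of perturbations it is meant to cover. First, we show that a perturbation model can be described by a hockey-stick divergence of order $e^{O(t)}$ exactly when it has a one-way communication protocol with $O(t)$ bits. Here $t$ is the logarithm of the sample budget. Our main theorem is that, over all norms on $\mathbb R^d$ and for $1\le t\le d^c$, the largest ratio between the best log-concave distortion and the best unrestricted distortion is $\Theta(t\log d)$. The lower bound survives even if the log-concave measure is given $\exp(d^c)$ samples. For the norm that gives each frame of a sequence its own $\ell_1$ budget, the ratio can be polynomial in the dimension.

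## 1 Introduction

Small changes to an input can change the prediction of a learned classifier. Randomized smoothing (Lecuyer et al., 2019; Cohen et al., 2019) gives guarantees against such changes by replacing a base classifier $h$ with

$$h_s(x)=\arg\max_y\ \mathbb P_{X\sim\mu(x)}[h(X)=y].$$

Dvijotham et al. (2020) showed that the smoothing measure $\mu$ can be arbitrary. All that is needed is a bound on an $f$-divergence between $\mu(x')$ and $\mu(x)$ for every allowed perturbation $x'$. For a general norm they proposed noise with density proportional to $e^{-\|z\|}$, and they ended by pointing to richer perturbations that divergence constraints might describe.

This raises two questions. Which perturbation sets can be described in this way with a given number of samples? And is the freedom to use an arbitrary measure worth anything, or does well-chosen log-concave noise always do as well?

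**Contributions**

1. We characterize the perturbation models that arbitrary smoothing measures can describe, in terms of one-way communication. For norms, additive noise is as powerful as input-dependent smoothing (Theorem 1).
2. We prove that the worst-case price of log-concavity is $\Theta(t\log d)$, with bounds that match in both parameters simultaneously (Theorem 2).
3. We show that more samples do not repair the loss. For some norms a general measure achieves with $O(1)$ samples what no log-concave measure achieves with $\exp(d^c)/4$ (Corollary 7).
4. We exhibit a polynomial gap for per-frame $\ell_1$ perturbations (Section 6.1).

Throughout, $c,C$ and the constants in $\lesssim$ are positive and universal.

## 2 Describing perturbations by divergence constraints

### 2.1 Resolution and distortion

A smoothing measure is any family $\mu(x)$ of probability measures on a standard Borel space. For $\beta\ge1$, the hockey-stick divergence of order $\beta$ is

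$$D_\beta(\nu\|\rho)=\sup_B\ \big(\nu(B)-\beta\rho(B)\big).$$

It decreases in $\beta$, and $D_1$ is the total variation distance.

**Definition 2.1** (Resolution). A *perturbation model* declares some pairs $(x,x')$ *near*, including all pairs $(x,x)$, and some other pairs *far*. A smoothing measure *resolves* the model at order $\beta$ if

$$D_\beta(\mu(x')\|\mu(x))\le\tfrac14\ \text{ for near pairs},\qquad D_\beta(\mu(x')\|\mu(x))\ge\tfrac34\ \text{ for far pairs}.$$

It resolves a norm with *distortion* $D$ if this holds when near means $\|x-x'\|\le1$ and far means $\|x-x'\|>D$.

**Definition 2.2** (Log-concave smoothing). A smoothing measure is *log-concave* if $\mu(x)$ is the law of $Ax+Z$, where $A$ is a linear map into some $\mathbb R^n$ and $Z$ has a log-concave density.

For a given norm, let $\delta(t)$ be the infimum of the distortion over all smoothing measures and all orders $\beta\le e^t$. Let $\delta_{\rm lc}(t)$ be the same infimum over log-concave measures.

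### 2.2 Meaning for certification

Put $\rho=\mu(x)$ and $\nu=\mu(x')$.

*Near pairs are certified.* If a label has probability at least $1-1/(4\beta)$ under $\rho$, it has probability at least $1/2$ under $\nu$. At a fixed confidence level, $O(\beta)$ unanimous samples establish this hypothesis.

*Far pairs are free.* There is a set $B$ with $\rho(B)\le1/(4\beta)$ and $\nu(B)\ge3/4$. So some base classifier meets the hypothesis at $x$ and still gives $x'$ another label. Without such a requirement, a measure that ignores its input would be ideal.

*Few samples force a small order.* Suppose a procedure evaluates a specification $\phi$ on $N$ samples from $\rho$ in order to certify $\mathbb E_\nu\phi\ge0$. Suppose it accepts $\phi\equiv1$ with probability at least $1/2$, and accepts a false claim with probability at most $1/4$. If $\rho(B)<1/(4N)$, it accepts $\phi=1-2\cdot\mathbf 1_B$ with probability above $1/4$, so $\nu(B)\le1/2$. Therefore

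$$D_{4N}(\nu\|\rho)\le\tfrac12. \tag{1}$$

This covers both information-limited and full-information certification. Our lower bounds for log-concave measures assume only Eq. 1 about near pairs.

## 3 Optimal smoothing measures

In a $k$-bit *one-way protocol*, two players share a random string $r$. The sender holds $x'$ and transmits $M_r(x')\in\{0,1\}^k$. The receiver holds $x$ and accepts if the message lies in a set $A_r(x)$. Near pairs must be accepted, and far pairs rejected, with probability at least $2/3$.

**Theorem 1** (Smoothing and communication). Consider a perturbation model on a countable input set.

(a) If a smoothing measure resolves it at order $\beta$, it has a one-way protocol with $\lceil\log_2\beta\rceil+6$ bits.

(b) If it has a one-way protocol with $k\ge1$ bits, a smoothing measure resolves it at order $2^{O(k)}$.

(c) For a norm on $\mathbb R^d$, both implications hold with an arbitrarily small increase in distortion. The measure in (b) can be taken to be the law of $x+Z$, where $Z$ has a bounded, compactly supported density on $\mathbb R^d$.

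The proof is in Appendix A.1. The measure in (b) is sampled as follows.

**Algorithm 1** Smoothing from a protocol

```
Inputs: a point x; a k-bit protocol with error at most 1/20.
1: Draw r. With probability 19/20, return (r, M_r(x)).
2: Otherwise draw m uniformly from {0,1}^k.
3: Return (r, m) if m is in A_r(x), and (r, ⊥) if not.
```

## 4 Theoretical analysis of log-concave smoothing

**Theorem 2** (The price of log-concavity). Let $d\ge C$.

(a) For every norm on $\mathbb R^d$ and every $t\ge1$,
$$\delta_{\rm lc}(0)\le C\,t\log d\cdot\delta(t).$$
Uniform noise on a convex body achieves this bound.

(b) For every $1\le t\le d^c$ there is a norm on $\mathbb R^d$ with
$$\delta_{\rm lc}(d^c)\ge c\,t\log d\cdot\delta(t).$$

In particular, the supremum of $\delta_{\rm lc}(t)/\delta(t)$ over all norms is $\Theta(t\log d)$ for $1\le t\le d^c$.

Part (a) follows from Theorem 1 and a known embedding theorem (Appendix A.2). The rest of this section sets out the proof of (b).

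### 4.1 What log-concavity forces

A hockey-stick constraint allows an exceptional event of constant probability, on which a general measure may behave arbitrarily. For log-concave noise, the same constraint bounds an expectation.

**Lemma 3.** Let $\mu(x)$ be the law of $Ax+Z$, where $Z$ has density $e^{-V}$ with $V$ smooth and convex. Define the random linear functional $\xi(v)=\langle\nabla V(Z),Av\rangle$. If $D_{e^t}(\mu(\pm v)\|\mu(0))\le1/2$, then

$$\mathbb E\big(|\xi(v)|-t\big)_+\le2\ln2 .$$

Moreover, $D_1(\mu(u)\|\mu(0))\le\frac12\mathbb E|\xi(u)|$ for every $u$.

The proof is in Appendix A.3. The first bound does not grow with $t$, so extra samples help only with the part of $\xi(v)$ that lies below $t$. We construct norms for which that part is useless.

### 4.2 Norms built from blocks

**Definition 4.1** (Block). A finite-dimensional normed space $Y$ is an *$(\alpha,\eta)$-block* if it has two properties.

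(B1) There is a map $\Psi$ from $Y$ to a Hilbert space with
$$\min(1,\|y-y'\|^2)\lesssim\|\Psi(y)-\Psi(y')\|^2\lesssim\|y-y'\|.$$

(B2) There are finitely supported random vectors $u,v$ in $Y$, with $\|u\|=1$, $\|v\|\le1$ and $v$ symmetric, such that for every linear functional $\xi$ and every $\tau\ge0$,
$$\mathbb E|\xi(u)|\le\alpha\,\mathbb E\big[|\xi(v)|\mathbf 1_{|\xi(v)|>\tau}\big]+\eta\tau .$$

In the next two propositions, $Y_1,\dots,Y_s$ are $(\alpha,\eta)$-blocks, and their direct sum has the norm $\|x\|=\max_j\|x_j\|$.

**Proposition 4** (Log-concave measures). Let $t\ge1$. Suppose a log-concave $\mu$ satisfies $D_{e^t}(\mu(v)\|\mu(0))\le1/2$ whenever $\|v\|\le1$. Then $D_1(\mu(u)\|\mu(0))\le1/10$ for some $u$ with

$$\|u\|\gtrsim\min\Big(\frac s\alpha,\frac1{\eta t}\Big).$$

The same lower bound therefore holds for $\delta_{\rm lc}(t)$.

**Proposition 5** (General measures). We have $\delta(t)\lesssim s/t$ for $1\le t\le s^{1/3}$. We also have $\delta(Cs\log 2s)\le C$.

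**Proposition 6** (An extremal block). For every integer $M\ge1$ there is a block of dimension at most $C^M$ with $\alpha\lesssim1/M$ and $\eta\lesssim2^{-M/2}$.

These are proved in Appendices A.3, A.4 and A.5–A.7, respectively.

*Proof of Theorem 2(b).* Let $s=\lceil t^3\rceil$. Take the block of Proposition 6 with the largest $M$ for which $C^M\le\sqrt d$. Then $\alpha\lesssim1/\log d$ and $\eta\lesssim d^{-\gamma}$ for a universal $\gamma>0$. Choose $c<\min(\gamma/4,1/6)$.

Use $s$ copies of the block, and pad one of them to $Y\oplus_1\ell_1^r$ so that the total dimension is $d$. Padding preserves (B1) and (B2), because the $\ell_1$ distance is a squared Hilbert distance.

Proposition 5 gives $\delta(t)\lesssim s/t$. Proposition 4 gives
$$\delta_{\rm lc}(d^c)\gtrsim\min(s\log d,\ d^{\gamma-c})\gtrsim s\log d. \qquad\square$$

Taking $s=1$, and using Eq. 1 and Theorem 1(c), gives a separation in sample size.

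**Corollary 7.** For $d\ge C$, some norm on $\mathbb R^d$ is resolved by additive noise with distortion $O(1)$ at order $O(1)$. If a log-concave measure certifies radius $1$ in this norm from at most $\exp(d^c)/4$ samples, then two inputs at distance at least $c\log d$ have smoothed distributions within total variation $1/10$.

## 5 Connections with prior work

| | Subject | Result |
|---|---|---|
| Dvijotham et al. (2020) | A given measure | Certificates from divergence bounds |
| Yang et al. (2020) | Size and shape of the noise | Optimal uniform noise; limits for $\ell_p$, $p>2$ |
| Andoni et al. (2018) | Protocols and embeddings | Upper bound on $\ell_1$ distortion |
| This paper | All measures against log-concave ones | Matching bounds $\Theta(t\log d)$ |

Table 1: The closest earlier results.

**Dvijotham et al. (2020)** supply the hockey-stick formulation and the norm-based measures. Suitably scaled, those measures resolve every norm with constant distortion at $t=O(d)$. Corollary 7 shows that a power of $d$ is needed by every log-concave measure, even for some norms where a constant suffices in general.

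**Yang et al. (2020)** connected smoothing to metric embeddings. They, Blum et al. (2020) and Kumar et al. (2020) show that large noise is necessary against $\ell_p$ perturbations for $p>2$. We place no restriction on the size of the noise, and compare two classes of measures on the same norm.

**Andoni et al. (2018)** prove the embedding theorem used in Theorem 2(a). They observe that removing its factor $\log d$ amounts to a question of Kwapień on normed subspaces of $L_p$, $p<1$ (see Kalton, 1985; Koldobsky, 1996). As a by-product, (B2) with $\tau=0$ shows that this factor cannot be removed. That observation concerns only bounded orders. Theorem 2(b) needs more, since a norm far from $L_1$ may still be resolved by log-concave noise at a high order.

**Borrowed techniques.** Theorem 1(a) uses the correlated sampling of Braverman & Rao (2014). The overlap estimate in Appendix A.2 is due to Schmuckenschläger (1992). The poor embeddability of $\ell_\infty(\ell_1)$ in $L_1$ goes back to Kwapień & Schütt (1989), and Jayram & Woodruff (2009) studied sketches of such norms. Proposition 5 uses bounded noise in the spirit of Dagan & Kur (2022).

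The extremal block combines locally dense codes (Dumer et al., 2003), local tests in $L_1$ (cf. Bourgain, 1981), and an inequality of Shields (1983). Its Sobolev inequality adapts the spectral-gap argument of Latała & Oleszkiewicz (1994), with a planar estimate related to identities of Carlen (1991).

## 6 Examples

### 6.1 Per-frame $\ell_1$ perturbations

Let an input consist of $s$ frames in $\mathbb R^m$, with norm $\max_j\|x_j\|_1$.

The space $\ell_1^m$ is a $(1,m^{-1/2})$-block. Property (B1) holds because its distance is a squared Hilbert distance. For (B2), let $v$ be a random signed basis vector and let $u$ be uniform on $\{\pm1/m\}^m$. Split the coordinates of $\xi$ at size $\tau$. Bound the large part by the triangle inequality and the small part by its second moment.

Propositions 4 and 5 give

$$\delta(Cs\log2s)\le C,\qquad \delta_{\rm lc}(t)\gtrsim\min(s,\sqrt m/t).$$

For long frames, log-concave noise therefore loses a factor proportional to the number of frames. With $t=Cs\log2s$ and $m=\lceil s^2t^2\rceil$, the gap is at least $d^{1/5-o(1)}$.

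### 6.2 $\ell_\infty$ and $\ell_0$ perturbations

Distinguishing $\ell_\infty$ distance at most $1$ from distance above $D$ takes $\Omega(d/D^2)$ bits (Bar-Yossef et al., 2004). By Theorem 1, $\delta(t)\gtrsim\sqrt{d/t}$ for $t\ge1$, however the measure depends on the input.

On $\{0,1\}^d$ with $k\ge2$ and $d\ge Ck^2$, deciding whether the Hamming distance is at most $k$ takes $\Theta(k\log k)$ bits (Huang et al., 2006; Sağlam, 2018). The least order at which a smoothing measure resolves the $\ell_0$ ball exactly is therefore $k^{\Theta(k)}$.

## 7 Conclusion

One-way communication determines which perturbation models a smoothing measure can resolve, and log-concave measures fall short of that limit by a worst-case factor $\Theta(t\log d)$. The exponent $c$ in our range of $t$ is small, and we do not determine the price for $t>d^c$. Our results concern which pairs of inputs a certified classifier can separate. They do not address how to train a base classifier for the better measures.

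## A Appendix

### A.1 Proof of Theorem 1

**Part (a).** The countably many measures $\mu(x)$ have densities $g_x$ with respect to one probability measure $\lambda$. The players share a Poisson process of points $(z,\text{height},\text{time})$ with intensity $\lambda\otimes\mathrm{Leb}\otimes\mathrm{Leb}$, where height and time are nonnegative. Each point carries an independent uniform $k$-bit label, with $k=\lceil\log_2\beta\rceil+6$.

The sender transmits the label of the earliest point of height at most $g_{x'}(z)$. The receiver lists the points of height at most $\beta g_x(z)$ and time at most $3$. It accepts if one of them has the transmitted label.

The sender's point has an $\mathrm{Exp}(1)$ time. It meets the receiver's height condition with probability
$$\int\min(g_{x'},\beta g_x)\,d\lambda=1-D_\beta(\mu(x')\|\mu(x)).$$
The list has expected length $3\beta$. So near pairs are accepted with probability at least $3/4-e^{-3}>2/3$. Far pairs are accepted with probability at most $1/4+3\beta2^{-k}<1/3$.

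**Part (b).** Reduce the error to $1/20$ by majority vote, and call the new length $k$. Use Algorithm 1 with $\beta=20\cdot2^k$.

Given $r$, each message in $A_r(x)$ has probability at least $1/\beta$ under $\mu(x)$, so it contributes nothing to the divergence. For a near pair, $\mu(x')$ puts mass at most $1/10$ on all other outputs. Hence the divergence is at most $0.1$.

For a far pair, with probability at least $9/10$ we have both $M_r(x')\notin A_r(x)$ and $M_r(x)\in A_r(x)$. In that event the algorithm never returns $M_r(x')$ on input $x$. Hence the divergence is at least $\frac{19}{20}\cdot\frac9{10}>0.85$.

**Part (c).** Round inputs to a fine lattice and rescale. This reduces both implications to the countable case and makes all maps measurable.

It remains to make the noise additive. Let $g_{r,m}(x)$ be the probability that Algorithm 1 returns $m$, given $r$ and $x$. Choose a cube $Q$ with $|Q\setminus(Q+v)|\le0.05|Q|$ for all $\|v\|\le1$. Put $\tilde g_{r,m}=g_{r,m}\mathbf 1_Q/|Q|$ and

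$$F_r(v)=\sum_m\int\big(\tilde g_{r,m}(y+v)-\beta\tilde g_{r,m}(y)\big)_+dy .$$

Each $F_r$ is continuous with values in $[0,1]$. By (b), $\mathbb E_rF_r(v)$ is at most $0.15$ for near $v$ and at least $0.85$ for far $v$. The strong law of large numbers in $C(Q-Q)$ gives $r_1,\dots,r_n$, with $n\ge4$, such that $\frac1n\sum_iF_{r_i}$ is uniformly within $0.05$ of this mean on $Q-Q$.

Choose points $z_{i,m}$ so that the sets $z_{i,m}-z_{i',m'}+(Q-Q)$, over ordered pairs of distinct indices, are disjoint from one another and from $Q-Q$. Let $Z$ have density

$$\frac1n\sum_{i,m}\tilde g_{r_i,m}(z_{i,m}-z).$$

If $v\in Q-Q$, each shifted component meets only its own original, so the divergence equals $\frac1n\sum_iF_{r_i}(v)$. Otherwise at most one shifted component meets the original support, so the divergence is at least $1-1/n\ge3/4$. $\square$

### A.2 Proof of Theorem 2(a)

We use two published results.

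* If a $d$-dimensional norm has a $k$-bit public-coin protocol distinguishing distance at most $1$ from distance above $D$, then it embeds linearly in $\ell_1$ with distortion $O(kD\log d)$ (Andoni et al., 2018, Theorem 1.3; their Section 1.5 and Theorem 4.1 cover general protocols).
* Every even finite measure on the sphere that is not supported in a hyperplane is the surface area measure of a convex body (Minkowski's theorem; see Schneider, 2014).

By Theorem 1 and the first result, there is an even measure $S$ on the sphere such that $n(v)=\frac12\int|\langle\theta,v\rangle|\,dS(\theta)$ satisfies

$$\frac{\|v\|}{Ct\log d\cdot\delta(t)}\le n(v)\le\frac{\|v\|}4 .$$

By the second result and a dilation, some convex body $L$ has surface area measure $|L|\,S$.

Let $g(\tau)=|L\cap(L+\tau v)|/|L|$. Integrating over chords parallel to $v$, and using Cauchy's projection formula, gives $g'(0+)=-n(v)$ and $g(1)\ge1-n(v)$. By Brunn–Minkowski, $g$ is log-concave, so $g(1)\le e^{-n(v)}$.

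For noise uniform on $L$, it follows that
$$1-e^{-n(v)}\le D_1(\mu(v)\|\mu(0))\le n(v).$$
This gives the stated distortion at order $1$. $\square$

### A.3 Proofs of Lemma 3 and Proposition 4

*Proof of Lemma 3.* Write $g=e^{-V}$ and

$$H(\tau)=\int\min\big(g(z),\,e^{\tau t}g(z+\tau Av)\big)\,dz .$$

The integrand is jointly log-concave in $(z,\tau)$. Marginals of log-concave functions are log-concave (Prékopa, 1973), so $H$ is log-concave.

We have $H(0)=1$ and $H(1)=1-D_{e^t}(\mu(v)\|\mu(0))\ge1/2$. Hence $H(\tau)\ge2^{-\tau}$ on $[0,1]$. Also

$$1-H(\tau)=\mathbb E\big(1-e^{\tau t-V(Z+\tau Av)+V(Z)}\big)_+ .$$

Divide by $\tau$ and let $\tau\downarrow0$. Fatou's lemma gives $\mathbb E(\xi(v)-t)_+\le\ln2$. Adding the same bound for $-v$ proves the first claim.

The second claim is the inequality $\|g(\cdot-Au)-g\|_1\le\|\partial_{Au}g\|_1$. $\square$

*Proof of Proposition 4.* Convolving the noise with a small Gaussian makes its density smooth and positive. It preserves log-concavity and, by data processing, the hypothesis. We treat this case first.

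Let $u_j,v_j$ be the random vectors of block $j$, independent across blocks, and let $v=(v_1,\dots,v_s)$. Fix $\xi=(\xi_1,\dots,\xi_s)$ and set

$$W_j=\xi_j(v_j),\qquad W=\sum_jW_j,\qquad R=\mathbb E_v(|W|-t)_+,\qquad \tau=2t+8R.$$

For $\lambda\ge\tau/2$, Markov's inequality gives $\mathbb P(|W|>\lambda)\le1/4$. The $W_j$ are independent and symmetric, so Lévy's inequality gives
$$\mathbb P\big(\max_j|W_j|>\lambda\big)\le2\,\mathbb P(|W|>\lambda)\le\tfrac12.$$
By independence,

$$\sum_j\mathbb P(|W_j|>\lambda)\le-\ln\mathbb P\big(\max_j|W_j|\le\lambda\big)\le4\,\mathbb P(|W|>\lambda).$$

Integrate over $\lambda\ge\tau/2$ and use $|w|\mathbf 1_{|w|>\tau}\le2(|w|-\tau/2)_+$. This yields
$$\sum_j\mathbb E\big[|W_j|\mathbf 1_{|W_j|>\tau}\big]\le8R.$$
By (B2),

$$\frac1s\sum_j\mathbb E|\xi_j(u_j)|\le\frac{8\alpha R}s+\eta(2t+8R).$$

Since $\|v\|\le1$, Lemma 3 gives $\mathbb E_ZR\le2$. Let $u$ equal $u_j$ in a uniformly random block $j$ and zero elsewhere. For every $\lambda>0$,

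$$\mathbb E_u\,D_1(\mu(\lambda u)\|\mu(0))\le\lambda\Big(\frac{8\alpha}s+9\eta t\Big).$$

This inequality passes to the original density as the Gaussian variance tends to zero. Choose $\lambda$ to make the right side equal to $1/10$. $\square$

### A.4 Proof of Proposition 5

Let $\gamma_1,\dots,\gamma_s$ be independent sequences of standard Gaussians. Define
$$y_j(x)=K\langle\gamma_j,\Psi_j(x_j/D)\rangle,$$
where $K$ is a large constant. Let $g(z)=\cos(\pi z/2)\mathbf 1_{|z|\le1}$, and let the $Z_j$ be independent with density $g^2$. The smoothing measure outputs $(\gamma_j,\,y_j(x)+Z_j)_{j\le s}$.

For two inputs put $w_j=y_j(x')-y_j(x)$. Each $w_j$ is a centered Gaussian.

**Far pairs.** By (B1), some $w_j$ has variance at least $cK^2$. Fix $K$ so that $|w_j|\ge2$ with probability at least $3/4$. In that event the two conditional laws are mutually singular. So the divergence is at least $3/4$ at every order.

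**Near pairs.** Now every $w_j$ has variance $O(1/D)$. Condition on the $w_j$ and put
$$\epsilon_j=\frac{g(Z_j+w_j)}{g(Z_j)}-1.$$
The divergence at order $e^t$ is at most the probability that the log-likelihood ratio $-2\sum_j\ln(1+\epsilon_j)$ exceeds $t$.

Since $g(z)\ge1-|z|$, the event $g(Z_j)<\pi|w_j|$ has probability $O(|w_j|^3)$. Outside these events $|\epsilon_j|\le1/2$, because $g$ is $\pi/2$-Lipschitz. There the log-likelihood ratio is at most
$$2\Big|\sum_j\epsilon_j\Big|+2\sum_j\epsilon_j^2.$$

Furthermore,

$$\mathbb E\epsilon_j^2\le\|g(\cdot+w_j)-g\|_2^2\lesssim w_j^2,\qquad |\mathbb E\epsilon_j|=\tfrac12\|g(\cdot+w_j)-g\|_2^2\lesssim w_j^2 .$$

Apply Markov's inequality, using independence of the $\epsilon_j$, and average over the $w_j$:

$$D_{e^t}(\mu(x')\|\mu(x))\lesssim\frac s{D^{3/2}}+\frac{s/D+\sqrt{s/D}}t .$$

Take $D=C_1s/t$. When $1\le t\le s^{1/3}$, the right side is $O(C_1^{-1/2})$. A large constant $C_1$ proves the first claim.

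For the second claim, apply the first with $s=t=1$. By Theorem 1, each block has an $O(1)$-bit protocol with distortion $O(1)$. Repeat it $O(\log2s)$ times in every block, take majorities, and accept if every block accepts. Theorem 1 turns this protocol back into a smoothing measure. $\square$

### A.5 The extremal block: a Sobolev inequality

From here on, functions are complex-valued and $L_p$ norms use uniform probability measures. We identify $\mathbb C$ with $\mathbb R^2$. Put

$$\Phi(r)=\min(r^2,r),\qquad w=\sqrt\Phi,\qquad J(z)=\frac z{\max(1,|z|)} .$$

The function $w$ is increasing and subadditive, and $\langle J(z),z\rangle=\Phi(|z|)$.

**Lemma 8.** There is an odd prime $p$ such that, for $\zeta$ uniform on the $p$-th roots of unity and all $a,b\in\mathbb C$,

$$\operatorname{Var}w(|b+a\zeta|)\le0.6\ \mathbb E\langle J(b+a\zeta),a\zeta\rangle .$$

*Proof.* First let $\zeta$ be uniform on the whole circle. Let $B$ be the disc with center $b$ and radius $|a|$. By the divergence theorem, the expectation on the right equals $\frac1{2\pi}\int_B\operatorname{div}J$.

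A function with boundary Fourier coefficients $c_k$ has Dirichlet energy at least $2\pi\sum_k|k||c_k|^2$. So the variance is at most $\frac1{2\pi}\int_B|\nabla w(|z|)|^2$.

For $|z|<1$ we have $|\nabla w(|z|)|^2=1$ and $\operatorname{div}J=2$. For $|z|>1$ the two values are $1/(4|z|)$ and $1/|z|$. This proves the inequality on the circle with constant $1/2$.

Let $\sigma=\max(1,|a|,|b|)$ and $R=|a|^2/\sigma$. Since $\operatorname{div}J\ge1/(2\sigma)$ on $B$, the expectation on the right is at least $R/4$. It therefore suffices to show that discretization changes both sides by $O(R/p)$.

Along the circle, the curve $J(b+a\zeta)-J(b)$ has size and length $O(|a|/\sigma)$. The unimodal function $w(|b+a\zeta|)$ has oscillation $O(\sqrt R)$. There are three cases to check.

* If $\sigma=1$, use that $J$ and $w$ are $1$-Lipschitz.
* If $\sigma>1$ and $|a|\le|b|/2$, the Lipschitz constants on $B$ are $O(1/\sigma)$ and $O(\sigma^{-1/2})$.
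* Otherwise $|a|\ge\sigma/2$. The modulus and argument of $J$ then have variation $O(1)$, and $w\le\sqrt{2\sigma}$.

Hence $\langle J(b+a\zeta)-J(b),a\zeta\rangle$ and $(w-\min w)^2$ have total variation $O(R)$, and $w$ has total variation $O(\sqrt R)$. The term $\langle J(b),a\zeta\rangle$ has mean zero under both distributions. An average over $p$ equally spaced points differs from the integral by at most the total variation divided by $p$. $\square$

**The code.** Fix this $p$ and a large constant $q$. Let $G$ be the product of $qM$ copies of the $p$-th roots of unity, with coordinates arranged in $M$ groups of $q$. Its characters are the monomials $x^a$ with $a\in\mathbb F_p^{qM}$. Call $a$ *simple on group $j$* if its restriction to that group is a standard basis vector.

Let $\mathcal C_0$ be a maximal linear code whose nonzero words have Hamming weight above $0.9M$. By maximality, every vector is within distance $0.9M$ of $\mathcal C_0$. For $q$ large, the number of cosets is thus at most
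$$(eqp/0.9)^{0.9M}\le(q/2)^M.$$
So some coset $\mathcal C$ contains a set $\Lambda$ of $n=2^M$ words that are simple on every group.

Let $P_j$ be the orthogonal projection onto the characters that are simple on group $j$, and let $\Delta_j=I-P_j$. Its $L_1$ operator norm is at most $q+1$.

For a family $A=(A_j)$ of functions, write $\|A\|_{1,r}$ for the average of $\|A_j\|_r$. Write $\Delta u=(\Delta_ju)_j$.

**Lemma 9.** Suppose $u:G\to\mathbb C$ has spectrum in $\mathcal C$ and $\Delta u=A+B$. Then $u=u'+u''$ with

$$\|u'\|_1\lesssim\|A\|_{1,1},\qquad\|u''\|_2\lesssim\|B\|_{1,2}+\|u\|_1 .$$

*Proof.* Let $\mathcal E_j(F)$ be the sum, over the coordinates $i$ of group $j$, of $\mathbb E\operatorname{Var}_{x_i}F$. Its square root is a seminorm, and $\mathcal E_j(F)\le q\|F\|_2^2$.

With the other groups fixed, $P_ju$ is a linear form $\sum_ia_ix_i$. Apply Lemma 8 to each coordinate and sum:

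$$\mathcal E_j\big(w(|P_ju|)\big)\le0.6\,\mathbb E\langle J(P_ju),P_ju\rangle=0.6\,\mathbb E\Phi(|P_ju|).$$

Since $\big|w(|u|)-w(|P_ju|)\big|\le w(|\Delta_ju|)$, the triangle inequality gives

$$\mathcal E_j\big(w(|u|)\big)\le0.7\,\mathbb E\Phi(|u|)+C\,\mathbb E\Phi(|\Delta_ju|). \tag{2}$$

Translation by an element of the annihilator of $\mathcal C_0$ multiplies $u$ by a constant of modulus one. So $w(|u|)$ has spectrum in $\mathcal C_0$. The form $\sum_j\mathcal E_j$ weights each character by its Hamming weight. Since $w(r)\le r$,

$$\sum_j\mathcal E_j\big(w(|u|)\big)\ge0.9M\operatorname{Var}w(|u|)\ge0.9M\big(\mathbb E\Phi(|u|)-\|u\|_1^2\big). \tag{3}$$

At most $M/(20q)$ indices have $\|B_j\|_2>20q\|B\|_{1,2}$. For these, use $\mathcal E_j\le q\,\mathbb E\Phi(|u|)$. For the others, use Eq. 2 together with $\Phi(|\Delta_ju|)\le2|A_j|+2|B_j|^2$. The total coefficient of $\mathbb E\Phi(|u|)$ is at most $0.75M$, so Eq. 3 absorbs it.

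Put $a=\|A\|_{1,1}$ and $b=\|B\|_{1,2}+\|u\|_1$. Applying the argument to $u/\lambda$ gives

$$\mathbb E\Phi(|u|/\lambda)\lesssim a/\lambda+b^2/\lambda^2\qquad(\lambda>0).$$

Take $\lambda=b^2/a$ and $u'=u\mathbf 1_{|u|>\lambda}$. If $a=0$, let $\lambda\to\infty$ and take $u'=0$. $\square$

Now let $\Omega=G\times G$, and let $\mathcal F$ be the space of functions on $\Omega$ with spectrum in $\mathcal C\times\mathcal C$. From now on, $\Delta$ lists the $2M$ operators of both factors.

The orthogonal projection $\Pi$ onto $\mathcal F$ is an average of translations multiplied by constants of modulus one. It therefore contracts both $L_1$ and $L_2$.

**Lemma 10.** Lemma 9 holds for $u\in\mathcal F$, with $u',u''\in\mathcal F$. In particular, taking $A=0$,

$$\|u\|_2\lesssim\|\Delta u\|_{1,2}+\|u\|_1 . \tag{4}$$

*Proof.* Define $a,b$ as before. Apply Lemma 9 in $y$ for each fixed $x$, and average the absolute values of the two parts over $x$. By Minkowski's inequality,
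$$\|u(\cdot,y)\|_1\le F_1(y)+F_2(y),\qquad \|F_1\|_1\lesssim a,\qquad \|F_2\|_2\lesssim b.$$

If $F_1(y)>F_2(y)$, put all of $u(\cdot,y)$ into $u'$. These rows contribute at most $2\|F_1\|_1$ to $\|u'\|_1$.

Split each remaining row by Lemma 9 in $x$. The first parts have total $L_1$ norm $O(a)$. The second parts satisfy

$$\|u''(\cdot,y)\|_2\lesssim\operatorname{avg}_j\|B_j(\cdot,y)\|_2+F_2(y),$$

so $\|u''\|_2\lesssim b$. Finally, apply $\Pi$ to both parts. $\square$

**Lemma 11.** Every $f\in\mathcal F$ can be written as $f=g+h$, with $g,h\in\mathcal F$ and

$$\|h\|_1+\|\Delta g\|_{1,2}\lesssim\|\Delta f\|_{1,1}.$$

*Proof.* Let $S=(I-\operatorname{avg}_j\Delta_j)^k$, with $k$ to be chosen. Below, $C_k$ depends only on $k$, and $C$ does not depend on $k$.

If a character fails to be simple on a fraction $\theta$ of the groups, then $S$ multiplies it by $(1-\theta)^k$. Since $\theta(1-\theta)^{2k}\le1/k$, Parseval's identity gives $\|\Delta Su\|_{1,2}\le k^{-1/2}\|u\|_2$. By Eq. 4 and by telescoping, respectively,

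$$\|Su\|_2\le Ck^{-1/2}\|u\|_2+C_k\|u\|_1,\qquad\|u-Su\|_1\le C_k\|\Delta u\|_{1,1}. \tag{5}$$

Let $\epsilon=\|\Delta f\|_{1,1}$. Choose $g\in\mathcal F$ minimizing $K=\|f-g\|_1+\|\Delta g\|_{1,2}$. Apply Lemma 10 to $h=f-g$, with $A=\Delta f$ and $B=-\Delta g$. This gives $h=h'+h''$ with $\|h'\|_1\lesssim\epsilon$ and $\|h''\|_2\lesssim K$.

The function $g'=f-h'=g+h''$ then satisfies both $\|\Delta g'\|_{1,1}\lesssim\epsilon$ and $\|\Delta g'\|_{1,2}\lesssim K$. Since $S$ commutes with each $\Delta_j$, minimality and Eq. 5 give

$$K\le\|f-Sg'\|_1+\|\Delta Sg'\|_{1,2}\le C_k\epsilon+Ck^{-1/2}K .$$

Choose the constant $k$ so that $Ck^{-1/2}\le1/2$. $\square$

### A.6 The extremal block: the norm and property (B1)

Let $T$ be the orthogonal projection that keeps $x^ay^b$ exactly when $a\ne b$ and the last nonzero coordinate of $a-b$ equals $1$. It preserves $\mathcal F$ and commutes with every $\Delta_j$.

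**Lemma 12.** For all $u:\Omega\to\mathbb C$ and $\lambda>0$,
$$\mathbb P(|Tu|>\lambda)\le(p+1)\|u\|_1/\lambda.$$

*Proof.* We have $x^ay^b=x^{a-b}(xy)^b$. Fixing $xy$, it suffices to treat the projection $T_0$ on $G$ that keeps $x^a$ when the last nonzero coordinate of $a$ is $1$. We use the Calderón–Zygmund decomposition, and may assume $\lambda>\|u\|_1$.

Consider cylinders that fix an initial segment of the coordinates. Take the maximal ones on which $|u|$ has mean above $\lambda$. Their total measure is at most $\|u\|_1/\lambda$, and each of these means is at most $p\lambda$.

Replace $u$ by its mean on each such cylinder, and call the result $u_0$. Then $\|u_0\|_2^2\le p\lambda\|u\|_1$.

On one such cylinder $Q$, the function $(u-u_0)\mathbf 1_Q$ is $\mathbf 1_Q$ times a mean-zero function of the later coordinates. Its image under $T_0$ is therefore supported in $Q$. So $T_0u=T_0u_0$ outside the cylinders, and Chebyshev's inequality finishes the proof. $\square$

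On $\mathcal F$ define

$$\|f\|_Y=\inf_{\substack{f=g+h\\ g,h\in\mathcal F}}\Big(\|h\|_1+\|\Delta g\|_{1,1}+\|Tg\|_2\Big),\qquad \psi(f)=\|\Delta f\|_{1,1}+\mathbb E\big(1-e^{-|Tf|^2}\big).$$

The first is a seminorm with $\|f\|_Y\le\|f\|_1$. We claim that

$$\min(1,\|f\|_Y^2)\lesssim\psi(f)\lesssim\|f\|_Y . \tag{6}$$

**Upper bound.** Let $f=g+h$. Then $\|\Delta f\|_{1,1}\lesssim\|\Delta g\|_{1,1}+\|h\|_1$. Also $\mathbb E\min(1,|Tg|^2)\le\|Tg\|_2$. Integrating Lemma 12 gives $\mathbb E\min(1,|Th|^2)\lesssim\|h\|_1$. These three estimates bound $\psi(f)$.

**Lower bound.** If $\psi(f)=0$, then $\Delta f=0$ and $Tf=0$, so $\|f\|_Y=0$. Otherwise let $K$ be a large constant. We may assume that $\epsilon=\psi(f)\le K^{-2}$. Put $\lambda=K\sqrt\epsilon$, and take $f=g+h$ from Lemma 11.

The definition of $\psi$ gives $\mathbb P(|Tf|>\lambda)\le2/K^2$. Lemma 12 gives $\mathbb P(|Th|>\lambda)\lesssim1/K$. By Cauchy–Schwarz,

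$$\|Tg\|_1\le2\lambda+CK^{-1/2}\|Tg\|_2 .$$

Moreover, $\|\Delta Tg\|_{1,2}\le\|\Delta g\|_{1,2}\lesssim\epsilon$. Apply Eq. 4 to $Tg$, with $K$ large enough to absorb the last term. We obtain $\|Tg\|_2\lesssim\sqrt\epsilon$, and hence $\|f\|_Y\lesssim\sqrt\epsilon$. This proves Eq. 6.

Let $Y$ be the quotient of $\mathcal F$ by the null space $\{f:\Delta f=0,\ Tf=0\}$ of the seminorm, regarded as a real normed space. Its dimension is at most $2p^{2qM}$.

The kernels $|z-z'|$ and $1-e^{-|z-z'|^2}$ on $\mathbb C$ are squared Hilbert distances (Schoenberg, 1938). The same is therefore true of $\psi(f-f')$, and Eq. 6 is (B1).

### A.7 The extremal block: property (B2)

Write $\|m\|_*$ for the nuclear norm of a matrix. We include the short proof of the next inequality.

**Lemma 13** (Shields, 1983). Every lower triangular matrix $m$ satisfies
$$\sum_{i>j}\frac{|m_{ij}|}{i-j}\le\pi\|m\|_*.$$

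*Proof.* By continuity, assume $m$ is invertible. Choose a lower triangular $R$ with $R^*R=(m^*m)^{1/2}$, and put $L=mR^{-1}$. Both $L$ and $R$ are lower triangular, with squared Frobenius norm $\|m\|_*$.

Replace their entries by absolute values. The new product is lower triangular, dominates $|m_{ij}|$ entrywise, and has nuclear norm at most $\|m\|_*$. Pair it with the matrix $\big(1/(i-j)\big)_{i\ne j}$, whose operator norm is at most $\pi$ by Hilbert's inequality. $\square$

The words of $\Lambda$ have entries in $\{0,1\}$. List them as $a_1,\dots,a_n$ in increasing order, comparing two words at their last differing coordinate. Put $\chi_{ij}(x,y)=x^{a_i}y^{a_j}$. Then $\Delta\chi_{ij}=0$.

* For $i\le j$ we have $T\chi_{ij}=0$, so $\chi_{ij}$ is zero in $Y$.
* For $i>j$ we have $\psi(\chi_{ij})=1-1/e$, so $\|\chi_{ij}\|_Y\gtrsim1$ by Eq. 6.

Let $u=\chi_{ij}/\|\chi_{ij}\|_Y$, where the pair $i>j$ is drawn with probability proportional to $1/(i-j)$. The normalizing sum is at least $cn\log n$.

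For $\omega\in\Omega$ put $e_\omega=\Pi(|\Omega|\mathbf 1_{\{\omega\}})$. Then $\|e_\omega\|_Y\le1$, and $f=\mathbb E_\omega f(\omega)e_\omega$ for every $f\in\mathcal F$. Let $v$ be a uniformly random $e_\omega$ multiplied by a uniformly random fourth root of unity.

Fix a real functional $\xi$ on $Y$ and $\tau\ge0$. Let $\tilde\xi(f)=\xi(f)-\mathrm i\,\xi(\mathrm if)$ be the complex-linear functional with real part $\xi$. Put $k(\omega)=\tilde\xi(e_\omega)$. The matrix

$$m_{ij}=\tilde\xi(\chi_{ij})=\mathbb E_\omega\,\chi_{ij}(\omega)k(\omega)$$

is lower triangular, because $\chi_{ij}$ is zero in $Y$ for $i\le j$.

Split the real and imaginary parts of $k$ at size $\tau$. This gives $k=k'+k''$ with

$$\|k'\|_1\le2\,\mathbb E\big[|\xi(v)|\mathbf 1_{|\xi(v)|>\tau}\big],\qquad|k''|\le2\tau .$$

For each $\omega$, the matrix $(\chi_{ij}(\omega))_{i,j}$ has rank one and nuclear norm $n$. So $k'$ contributes at most $n\|k'\|_1$ to $\|m\|_*$.

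The $\chi_{ij}$ are orthonormal. By Bessel's inequality, the contribution of $k''$ has Frobenius norm at most $2\tau$, and hence nuclear norm at most $2\tau\sqrt n$.

Lemma 13 now gives

$$\mathbb E|\xi(u)|\lesssim\frac{\|m\|_*}{n\log n}\lesssim\frac1{\log n}\,\mathbb E\big[|\xi(v)|\mathbf 1_{|\xi(v)|>\tau}\big]+\frac\tau{\sqrt n}.$$

Since $n=2^M$, this is (B2) with $\alpha\lesssim1/M$ and $\eta\lesssim2^{-M/2}$. Proposition 6 follows. $\square$
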